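\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[utf8]{inputenc}
\usepackage[top=3cm,bottom=2cm]{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Ld}{\operatorname{L}}
\newcommand{\Sy}{\mathsf{S}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Uniqueness in the EIT Problem with Three Fixed Electrodes\\ and One Impedance Spectrum in Analytic 2D Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inverse Electrical Impedance Tomography (EIT) problem for the linear complete electrode model in a planar domain bounded by an analytic Jordan curve. The conductivity is measurable, bounded, uniformly positive, and equal to $1$ near the boundary. For fixed contact impedances, $m$ electrodes yield at most $m(m-1)/2$ numbers. We let the contact impedances be $\epsilon\kappa_1,\dots,\epsilon\kappa_m$, where the $\kappa_l$ are known, positive and rationally independent. The factor $\epsilon$ varies, as it does in a frequency sweep with capacitive contacts. We prove that for $m\ge3$ disjoint electrodes in any position, one nonzero current pattern and one voltage difference, recorded as a function of $\epsilon$, determine the conductivity. Two electrodes do not suffice in general. For exact data, optimal controls in a compact class converge to the true conductivity as more values of $\epsilon$ are used. The proof shows that the leading logarithms of the data as $\epsilon\to0$ sum to the data of perfectly conducting electrodes with moving ends, and then continues these ends analytically through one another.
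\end{abstract}

{\bf Key words}: Electrical Impedance Tomography, complete electrode model, contact impedance, uniqueness, PDE constrained optimal control, Wiener--Hopf method, monodromy

{\bf AMS subject classifications}: 35R30, 35C20, 35J25, 45E10, 14D05, 49N45

\section{Introduction}

This paper asks whether a fixed finite set of electrodes can determine the conductivity of a body. Let $Q\subset\R^2$ be a bounded domain whose boundary $S$ is a real-analytic Jordan curve. The electrodes $E_1,\dots,E_m$ are pairwise disjoint closed arcs of $S$ of positive length, with contact impedances $Z=(Z_l)_{l=1}^m$. The conductivity belongs to the class
\[
\Sigma=\{\sigma\in L_\infty(Q;\R):\ \operatorname{ess\,inf}\sigma>0,\ \ \sigma=1\ \text{in some neighborhood of }S\}.
\]
Current patterns $I$ and electrode voltages $U$ lie in $\R^m_\diamond=\{V\in\R^m:\sum_lV_l=0\}$. The complete electrode model of Somersalo, Cheney and Isaacson \cite{SCI} reads
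\begin{alignat}{2}
&\nabla\cdot(\sigma\nabla u)=0 &\qquad&\text{in }Q,\label{pde}\\
&\sigma\partial_\nu u=0 &&\text{on }S\setminus\textstyle\bigcup_lE_l,\label{neumann}\\
&u+Z_l\,\sigma\partial_\nu u=U_l &&\text{on }E_l,\ \ l=1,\dots,m,\label{robin}\\
&\textstyle\int_{E_l}\sigma\partial_\nu u\,ds=I_l, &&l=1,\dots,m.\label{flux}
\end{alignat}

{\bf Forward EIT Problem:} {\it Find $(u,U)$ from $\sigma$, $Z$ and $I$.}

For positive $Z_l$ the solution exists and is unique \cite{SCI}, and $U=R_\sigma(Z)I$ with a symmetric operator $R_\sigma(Z)$ on $\R^m_\diamond$.

Abdulla and Seif \cite{AS} treat the recovery of $\sigma$ from one current pattern as an optimal control problem, and prove that its finite difference approximations converge. Their limits are optimal controls, which need not be the true conductivity. To enlarge the data without adding electrodes, they propose further voltage-to-current experiments, bringing the size of the input up to $m!$. However, every experiment at a fixed $Z$ is determined by $R_\sigma(Z)$, hence by $m(m-1)/2$ numbers. Finitely many numbers depending continuously on $\sigma$ cannot separate the elements of $\Sigma$. We keep the electrodes, the single current pattern and the linear model of \cite{AS}, and we vary one scalar factor in $Z$.

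{\bf Inverse EIT Problem:} {\it Fix $\kappa\in(0,\infty)^m$ and nonzero $I,M\in\R^m_\diamond$. Find $\sigma$ from the impedance spectrum}
\begin{equation}\label{spectrum}
\epsilon\longmapsto M\cdot R_\sigma(\epsilon\kappa)I .
\end{equation}

For $m=3$ and $I=M=(1,-1,0)$, this is the impedance between two electrodes while the third is left unconnected. Purely capacitive contacts have $Z_l=1/(i\omega c_l)$ at frequency $\omega$. If $\sigma$ does not depend on $\omega$, a frequency sweep therefore records \eqref{spectrum} with $\kappa_l=1/c_l$ and $\epsilon=1/(i\omega)$.

In Calder\'on's problem \cite{Cal} the data are the whole Dirichlet-to-Neumann map. Uniqueness in the plane is due to Nachman \cite{Na}, and for bounded measurable conductivities to Astala and P\"aiv\"arinta \cite{AP}. Hyv\"onen, Piiroinen and Seiskari \cite{HPS} proved that conductivities in $\Sigma$ are determined by two point electrodes which move along the boundary. We use their observation that the relative boundary data are analytic in both variables. Point electrodes arise as limits of small electrodes \cite{HHH}.

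For finitely many electrodes, Lechleiter and Rieder \cite{LR} proved local injectivity, and Harrach \cite{Ha} proved uniqueness and Lipschitz stability. In both works the conductivity lies in a finite-dimensional class, and the number of electrodes depends on the class. Finite-dimensional classes are also determined by finitely many continuum measurements \cite{AlS}, and Alberti, Poletti, Sanna and Santacesaria \cite{APSS} showed that $2d+1$ random ones suffice for $d$ parameters. Recovery from a single current density in the continuum model is studied in \cite{single1,single2}. In multi-frequency EIT the frequency is usually used to separate tissues with different dispersion; see \cite{AAJSZ} for the linearized problem. We know of no earlier result in which finitely many fixed electrodes determine a general conductivity in the model \eqref{pde}--\eqref{flux}.

The limit $Z\to0$ is a singular perturbation. Costabel and Dauge \cite{CD} gave the complete expansion for the planar Robin--Neumann problem and found terms of order $\epsilon\log\epsilon$. Dard\'e and Staboulis \cite{DS} proved that $R_\sigma(Z)$ converges almost linearly to the corresponding operator of the shunt model, in which $Z=0$.

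In this paper we prove that \eqref{spectrum} determines $\sigma\in\Sigma$ when $m\ge3$ and the $\kappa_l$ are rationally independent. The proof has three steps.
\begin{enumerate}
\item The terms $(\epsilon\log\epsilon)^k$ in the expansion of \eqref{spectrum} form the Taylor series of a shunt measurement in which both ends of $E_l$ move inward with speed $\kappa_l$.
\item This measurement continues analytically past all collisions of the ends. Its monodromy recovers the whole shunt operator from one scalar, and the half-lengths of the electrodes become dense in a torus.
\item Letting the electrodes collapse to points gives the Dirichlet-to-Neumann map.
\end{enumerate}

The rest of this section fixes notation and the control problem. Section~\ref{sec:main} states the main result. Section~\ref{sec:prelim} contains preliminary results. The three steps are carried out in Section~\ref{sec:proof}, and Section~\ref{sec:concl} gives conclusions.

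\subsection{Notations}

A dilation of $Q$ multiplies all $Z_l$ by one factor. We therefore assume that $S$ has length $2\pi$, and identify it with $\TT=\R/2\pi\mathbb Z$ by arc length. We write $E_l=[p_l-r_l^0,\,p_l+r_l^0]$.
\begin{itemize}
\item $\langle\cdot,\cdot\rangle$ is the bilinear pairing of distributions and functions. The \emph{charge} of a distribution on a component of its supporting set is its integral over that component.
\item $f(D)$ is the Fourier multiplier with symbol $f$, for $\hat g(\xi)=\int e^{-ix\xi}g\,dx$. Its convolution kernel is $\check f$. We write $\langle\xi\rangle=(1+\xi^2)^{1/2}$, and $1_\pm$ is the indicator of $\{\pm x>0\}$.
\item $\Sy^\mu_\varrho$ is the Fr\'echet space of smooth $f$ on $\R$ with $|f^{(j)}(\xi)|\le C_j\langle\xi\rangle^{\mu-\varrho j}$ for all $j\ge0$.
\end{itemize}
Put
\[
\tau=\frac{\epsilon}{\pi}\log\frac1\epsilon,
\]
and fix an integer $n\ge1$. A function of small $\epsilon>0$ with values in a Fr\'echet space is \emph{expandable} if
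\[
f(\epsilon)=\sum_{j+k\le n}\epsilon^j\tau^kf_{jk}+O(\epsilon^{n+1/2})
\]
in every seminorm. The functions $\epsilon^j\tau^k$ form an asymptotic scale, so the coefficients are determined by the values of $f$ on any sequence tending to $0$. The \emph{leading part} of $f$ is
\[
\Ld f=\sum_{k\le n}f_{0k}t^k .
\]
Leading parts are computed modulo $t^{n+1}$, and a $C^{n+1}$ function of $t$ is identified with its Taylor polynomial. Continuous linear and bilinear maps preserve expandability and commute with $\Ld$. So does inversion in a Banach algebra when $f_{00}$ is invertible. Replacing $\epsilon$ by $c\epsilon$, with $c>0$, replaces $t$ by $ct$ in $\Ld f$.

\subsection{EIT Optimal Control Problem}\label{sec:control}

Let $(\epsilon_k)_{k\ge1}$ be a bounded sequence of distinct positive numbers. Let $U^{*k}=R_{\sigma^\dagger}(\epsilon_k\kappa)I$ be the exact data of a conductivity $\sigma^\dagger$. Let $\mathscr F\subset\Sigma$ be compact in $L_\infty(Q)$ and contain $\sigma^\dagger$. For $\beta>0$ we sum the cost functionals of \cite{AS} over the first $q$ values of $\epsilon$:
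\[
\mathcal J_q(\sigma,U^1,\dots,U^q)=\sum_{k=1}^q\Big(\sum_{l=1}^m\Big|\int_{E_l}\frac{U^k_l-u^k}{\epsilon_k\kappa_l}\,ds-I_l\Big|^2+\beta|U^k-U^{*k}|^2\Big).
\]
Here $u^k$ solves \eqref{pde}--\eqref{robin} with $Z=\epsilon_k\kappa$ and $U=U^k$. Problem $\mathcal E_q$ is to minimize $\mathcal J_q$ on $\mathscr F\times(\R^m_\diamond)^q$.

\subsection{Shunt Electrodes with Moving Ends}

An \emph{arc system} $F\subset\TT$ is a finite union of pairwise disjoint closed arcs of positive length. We write $W_\sigma(F)$ for the current-to-voltage operator of \eqref{pde}--\eqref{flux} when the electrodes are the arcs of $F$ and $Z=0$.

A vector $r\in\R^m$ is \emph{regular} if the $2m$ points $p_l\pm r_l$ are distinct in $\TT$. For such $r$ put
\[
A_l(r)=\{x\in\TT:\cos(x-p_l)\ge\cos r_l\},
\]
and let $E(r)$ be the closure of the set of points lying in an odd number of the arcs $A_l(r)$. This is a system of $m$ arcs with ends $p_l\pm r_l$. It depends only on $r$ modulo $2\pi$, and $E(r^0)=\bigcup_lE_l$. Finally, put
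\[
r(t)=r^0-t\kappa .
\]

\section{Main Result}\label{sec:main}

The forward problem with $Z=\epsilon\kappa$ is uniquely solvable for every $\epsilon$ in the slit plane $\CC\setminus(-\infty,0]$; see Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
Let $Q\subset\R^2$ be a bounded domain whose boundary is a real-analytic Jordan curve, and let $E_1,\dots,E_m$, $m\ge3$, be pairwise disjoint closed boundary arcs of positive length. Let $\kappa_1,\dots,\kappa_m>0$ be linearly independent over $\mathbb Q$, and let $I,M\in\R^m_\diamond$ be nonzero. Let $\Lambda\subset\CC\setminus(-\infty,0]$ either have an accumulation point in $\CC\setminus(-\infty,0]$ or contain a positive sequence tending to $0$. If $\sigma,\tilde\sigma\in\Sigma$ and
\[
M\cdot R_\sigma(\epsilon\kappa)I=M\cdot R_{\tilde\sigma}(\epsilon\kappa)I\qquad\text{for all }\epsilon\in\Lambda,
\]
then $\sigma=\tilde\sigma$ almost everywhere in $Q$.
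\end{theorem}

The theorem fails for $m=2$. In a disc, take two electrodes centered at the ends of a diameter. Then $\sigma$ and its reflection in that diameter have the same data for every $Z$.

The condition on $\kappa$ holds for almost every $\kappa$, and it cannot simply be omitted. Suppose that a reflection of the disc exchanges $E_1$ and $E_2$ and preserves $E_3$. If $\kappa_1=\kappa_2$ and $I=M=(1,-1,0)$, then $\sigma$ and its reflection again have the same spectrum.

\begin{corollary}\label{cor:main}
Let $Q$, the electrodes, $\kappa$, $I$ and $M$ be as in Theorem~\ref{thm:main}.

(a) Each Problem $\mathcal E_q$ has an optimal control. If $\sigma_q$ is the conductivity of any optimal control, then $\sigma_q\to\sigma^\dagger$ in $L_\infty(Q)$ as $q\to\infty$.

(b) Let $\mathscr V$ be a $d$-dimensional space of bounded measurable functions with compact support in $Q$. For almost every $(\epsilon_1,\dots,\epsilon_{2d+1})\in(0,\infty)^{2d+1}$, the numbers $M\cdot R_\sigma(\epsilon_k\kappa)I$ determine $\sigma$ within $\Sigma\cap(1+\mathscr V)$.
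\end{corollary}

In (b), three electrodes suffice for every $d$.

\section{Preliminary Results}\label{sec:prelim}

We first reduce both electrode models to the boundary. The following lemma is essentially known; compare \cite{HPS}.

\begin{lemma}\label{lem:kernel}
For $\sigma\in\Sigma$ there is a real, symmetric, real-analytic function $K_\sigma$ on $\TT^2$ such that the operator $N_\sigma$ with kernel
\begin{equation}\label{kernel}
\mathcal N_\sigma(x,y)=-\frac1\pi\log\Big|2\sin\frac{x-y}{2}\Big|+K_\sigma(x,y)
\end{equation}
has the following properties. The form $\langle g,N_\sigma g\rangle$ is equivalent to $\|g\|^2_{H^{-1/2}(\TT)}$ for real $g$. If $g$ has mean zero, then $N_\sigma g$ is the trace of a solution of \eqref{pde} with $\sigma\partial_\nu u=g$.
\end{lemma}

\begin{proof}
Let $N_\sigma$ be the Neumann-to-Dirichlet map on distributions of mean zero, normalized to have values of mean zero, and let it be the identity on constants. The norm equivalence is standard. It suffices to obtain \eqref{kernel} for the form on distributions of mean zero, because subtracting means changes the kernel by analytic functions of one variable.

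Let $Q$ be the unit disc. For $\sigma=1$ the kernel is the logarithm in \eqref{kernel}. Suppose that $\sigma=1$ outside the concentric disc $Q'$ of radius $c<1$. Let $u_g$ and $v_g$ solve the Neumann problems with datum $g$ for $\sigma$ and for $1$. The weak formulations give
\[
\langle h,(N_1-N_\sigma)g\rangle=\int_{Q'}(\sigma-1)\nabla u_g\cdot\nabla v_h,\qquad
\|\nabla(u_g-v_g)\|_{L_2(Q)}\le C\|\nabla v_g\|_{L_2(Q')}.
\]
For $g=e^{ijx}$ and $h=e^{ikx}$ the first expression is therefore $O(c^{|j|+|k|})$. Hence $N_1-N_\sigma$ has an analytic kernel.

A general $Q$ is mapped conformally onto the disc. The map preserves the Dirichlet form and the current $g\,dx$, and it induces an analytic diffeomorphism $\theta$ of $\TT$. The function $\log\big|\sin\frac{\theta(x)-\theta(y)}2\big/\sin\frac{x-y}2\big|$ is analytic on $\TT^2$, which proves \eqref{kernel}.
\end{proof}

In terms of $g=\sigma\partial_\nu u$, which is supported on the electrodes, \eqref{pde}--\eqref{flux} becomes
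\begin{equation}\label{bie}
Z_lg+N_\sigma g=V_l\ \text{ on }E_l,\qquad\int_{E_l}g=I_l,
\end{equation}
where $V-U$ is a constant vector. Let $Z=\epsilon\kappa$ with $|\arg\epsilon|<\pi$. After multiplication by $e^{-i\arg\epsilon/2}$, the operator in \eqref{bie} has coercive real part on $L_2(\bigcup_lE_l)$. Thus \eqref{bie} is uniquely solvable, and \eqref{spectrum} is holomorphic in the slit plane.

For an arc system $F$ and $Z=0$, let $g^I$ be the solution of \eqref{bie}. It minimizes $\langle g,N_\sigma g\rangle$ among $g\in H^{-1/2}$ supported in $F$ with charges $I$, and the minimum is $I\cdot W_\sigma(F)I$. Let $\tilde g^I$ be the solution for $\tilde\sigma$. Since $N_\sigma g^I$ and $N_{\tilde\sigma}\tilde g^M$ are constant on each arc,
\begin{equation}\label{aless}
M\cdot\big(W_\sigma(F)-W_{\tilde\sigma}(F)\big)I=\iint(K_\sigma-K_{\tilde\sigma})(x,y)\,g^I(x)\,\tilde g^M(y)\,dx\,dy .
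\end{equation}

\begin{lemma}\label{lem:shunt}
Let $\sigma,\tilde\sigma\in\Sigma$.

(a) $W_\sigma(F)$ is a real-analytic function of the ends of $F$.

(b) On each arc $[a,b]$ of $F$ we have $g^I=h/\sqrt{(x-a)(b-x)}$, with $h$ analytic near $[a,b]$.

(c) Let $q_i\in\TT$ be distinct, let $F_i\subset\R$ be finite unions of disjoint compact intervals, and let $F^\lambda=\bigcup_i(q_i+\lambda F_i)$. For fixed $I$, the distributions $\lambda g^I(q_i+\lambda\,\cdot)|_{F_i}$ converge in $H^{-1/2}(\R)$ as $\lambda\downarrow0$. The limit is the unique element supported in $F_i$ which has the same charges and whose logarithmic potential is constant on each interval.

(d) Suppose that $p$ is not an end of $F$, and let $F^\lambda$ be the closure of the symmetric difference of $F$ and $[p-\lambda,p+\lambda]$. If $W_\sigma(F^\lambda)=W_{\tilde\sigma}(F^\lambda)$ for all small $\lambda>0$, then $W_\sigma(F)=W_{\tilde\sigma}(F)$.
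\end{lemma}

\begin{proof}
The logarithmic energy $-\frac1\pi\iint\log|x-y|\,g(x)g(y)$ equals $\frac1{2\pi}\int|\hat g|^2|\xi|^{-1}d\xi$ when $g$ has compact support and integral zero. On such $g$ it is coercive in $H^{-1/2}$.

(a) Pull each arc back affinely to $[-1,1]$, preserving charges. The energy becomes a sum of fixed logarithmic energies and of forms whose kernels are analytic in all variables and in the ends. The minimizer therefore solves a coercive linear equation which depends analytically on the ends.

(b) Rescale the arc to $[-1,1]$. On $(-1,1)$ the logarithmic potential of this part of $g^I$ agrees with a function analytic near $[-1,1]$. The Chebyshev coefficients of that function decay exponentially. The potential of $T_k(x)/\sqrt{1-x^2}$ is $T_k/k$ for $k\ge1$ and is constant for $k=0$. Hence some density of the asserted form has the same charge and, up to a constant, the same potential. The difference has zero energy and vanishes.

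(c) After rescaling, the energy is the sum of the logarithmic energies on the sets $F_i$, a function of $\lambda$ and the charges alone, and a form of norm $O(\lambda)$. Coercivity on distributions with zero charges gives the claim.

(d) Minimize the energy over $g$ supported in $F^\lambda$, with total charge $I_j$ in the $j$th arc of $F$ and zero charge on the new arc if there is one. This minimum is determined by $W_\sigma(F^\lambda)$. We claim that it tends to $I\cdot W_\sigma(F)I$. If $p\in F$, this holds because smooth functions supported in $F\setminus\{p\}$ are dense among the elements of $H^{-1/2}$ supported in $F$. If $p\notin F$, the minimum is at most $I\cdot W_\sigma(F)I$. Every weak limit of minimizers is supported in $F$, since no nonzero element of $H^{-1/2}$ is supported at a point. Lower semicontinuity proves the claim. The same argument applies to $\tilde\sigma$.
\end{proof}

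Next we study small contact impedance on a single interval. Fix a smooth, even, positive function $\alpha$ with $\alpha(\xi)=1/|\xi|$ for $|\xi|\ge1$. Then $\check\alpha(x)+\frac1\pi\log|x|$ is smooth. The next lemma says that the leading part of the Wiener--Hopf factor of $\alpha+\epsilon$ is a translate of the factor of $\alpha$.

\begin{lemma}[Factorization]\label{lem:factor}
For $0\le\epsilon\le1$ there are functions $\psi_\epsilon$ with $|\psi_\epsilon|^2=\alpha+\epsilon$ such that the kernels of $\psi_\epsilon^{\pm1}(D)$ are real and supported in $[0,\infty)$. For some $\mu=\mu(n)$ the functions $\psi_\epsilon^{\pm1}$ are expandable in $\Sy^\mu_{1/2}$, and
\[
\Ld\psi_\epsilon^{\pm1}=\psi_0^{\pm1}e^{\pm it\xi}.
\]
\end{lemma}

\begin{proof}
For real even $f\in\Sy_1^{1/2}$ put
\[
\mathcal Pf(\zeta)=\frac1\pi\int_0^\infty\frac{\zeta f(\eta)}{\zeta^2+\eta^2}\,d\eta,\qquad\re\zeta>0 .
\]
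Its real part is the Poisson integral of $f/2$. Its boundary value at $\zeta=i\xi$, also written $\mathcal Pf$, is $\frac12f(\xi)-\frac i2\int_0^\xi\mathsf H(f')$, where $\mathsf H$ is the Hilbert transform. Splitting the integral defining $\mathsf H$ at $|\eta-\xi|=\langle\xi\rangle/2$ gives
\[
|\mathsf Hv(\xi)|\le C\langle\xi\rangle^{-1/2}\sup_\eta\big(\langle\eta\rangle^{1/2}|v|+\langle\eta\rangle^{3/2}|v'|\big).
\]
Since $\mathsf H$ commutes with $\partial_\xi$ and $\xi\partial_\xi$, it is continuous on $\Sy_1^{-1/2}$. Hence $\mathcal P$ is continuous with values in $\Sy_1^{1/2}$.

Set $\psi_\epsilon=\exp\mathcal P\log(\alpha+\epsilon)$. The Poisson formula gives $c|1+\zeta|^{-1/2}\le|\psi_\epsilon|\le C$ in the half-plane. The statement about supports follows from the Paley--Wiener theorem. Moreover, $\psi_\epsilon=\psi_0e^{\vartheta_\epsilon}$, where
\[
\vartheta_\epsilon=\mathcal Pf_\epsilon,\qquad f_\epsilon=\log(1+\epsilon/\alpha).
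\]
The $f_\epsilon$, and hence the $\vartheta_\epsilon$, are bounded in $\Sy_1^{1/2}$. In particular $|\vartheta_\epsilon^{(j)}|\le C_j\langle\xi\rangle^{-j/2}$ for $j\ge1$. Also $0\le\re\vartheta_\epsilon\le C+\frac12\log\langle\xi\rangle$. By the chain rule,
\begin{equation}\label{expbound}
\{e^{c\vartheta_\epsilon}:\ -1\le c\le1,\ 0\le\epsilon\le1\}\ \text{ is bounded in }\Sy^{1/2}_{1/2}.
\end{equation}
In the same way, $\psi_0^{\pm1}\in\Sy^{1/2}_{1/2}$.

We now expand $\vartheta_\epsilon$. Applying the identity $\frac{\zeta(1+\eta^2)}{\zeta^2+\eta^2}=\zeta+\frac{\zeta(1-\zeta^2)}{\zeta^2+\eta^2}$ a total of $n$ times gives
\begin{equation}\label{subtract}
\vartheta_\epsilon=\langle\xi\rangle^{2n}\mathcal P\big(\langle\eta\rangle^{-2n}f_\epsilon\big)+\frac{i\xi}{\pi}\sum_{j=0}^{n-1}\langle\xi\rangle^{2j}m_j(\epsilon),
\qquad m_j(\epsilon)=\int_0^\infty\frac{f_\epsilon(\eta)}{\langle\eta\rangle^{2j+2}}\,d\eta .
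\end{equation}
Let $\rho_n(x)$ be the remainder after the Taylor polynomial of degree $n$ of $\log(1+x)$. Then $|(x\partial_x)^j\rho_n(x)|\le C_jx^{n+1/2}$ for all $x>0$. Hence $\langle\eta\rangle^{-2n}\rho_n(\epsilon/\alpha)=O(\epsilon^{n+1/2})$ in $\Sy_1^{1/2}$. The first term of \eqref{subtract} thus has an expansion in $\epsilon,\dots,\epsilon^n$ alone, and its leading part is zero.

Replacing $1/\alpha(\eta)$ by $\eta$ changes $m_j$ by a function analytic at $\epsilon=0$. Up to such functions, the residue theorem gives
\[
m_j'(\epsilon)\equiv\int_0^\infty\frac{\eta\,d\eta}{(1+\epsilon\eta)(1+\eta^2)^{j+1}}\equiv\frac{\epsilon^{2j}}{(1+\epsilon^2)^{j+1}}\log\frac1\epsilon .
\]
Since $m_j(0)=0$, each $m_j$ is expandable, $\Ld m_0=\pi t$, and $\Ld m_j=0$ for $j\ge1$. Therefore $\vartheta_\epsilon$ is expandable in $\Sy_1^{2n+1/2}$, it is $O(\tau)$ there, and $\Ld\vartheta_\epsilon=it\xi$. Finally,
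\[
e^{\pm\vartheta_\epsilon}=\sum_{k\le n}\frac{(\pm\vartheta_\epsilon)^k}{k!}+(\pm\vartheta_\epsilon)^{n+1}\int_0^1\frac{(1-c)^n}{n!}e^{\pm c\vartheta_\epsilon}\,dc .
\]
By \eqref{expbound}, the last term is $O(\tau^{n+1})$ in $\Sy^\mu_{1/2}$ for large $\mu$. This proves the lemma.
\end{proof}

Let $X_\epsilon$ be the real Hilbert space with norm $\|\psi_\epsilon(D)g\|_{L_2(\R)}$. Thus $X_0=H^{-1/2}(\R)$, and $X_\epsilon=L_2(\R)$ for $\epsilon>0$. For $a>0$ and $f\in H^{1/2}(\R)$, let $G_{\epsilon,a}f$ be the unique $g\in X_\epsilon$ supported in $[-a,a]$ with
\[
(\alpha(D)+\epsilon)g=f\quad\text{on }(-a,a).
\]
The proof of the next lemma uses the classical reduction of an interval to two coupled half-lines; see \cite{No}.

\begin{lemma}\label{lem:interval}
For large $s=s(n)$, the operator $G_{\epsilon,a}:H^s(\R)\to H^{-s}(\R)$ is expandable in operator norm, and $\Ld G_{\epsilon,a}=G_{0,a-t}$.
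\end{lemma}

\begin{proof}
Put $\phi=\psi_\epsilon e^{-ia\xi}$. Both $\phi(D)$ and $\bar\phi(D)$ are unitary from $X_\epsilon$ to $L_2$. By Lemma~\ref{lem:factor}, $g$ is supported in $[-a,\infty)$ if and only if $1_-\phi(D)g=0$. Likewise, it is supported in $(-\infty,a]$ if and only if $1_+\bar\phi(D)g=0$. Define
\[
\mathcal B=\phi^{-1}(D)1_-+\bar\phi^{-1}(D)1_+:\ L_2\to X_\epsilon .
\]
Then $\ker\mathcal B^*$ consists of the elements supported in $[-a,a]$, and
\[
\mathcal B^*\mathcal B=1+\mathcal H+\mathcal H^*,\qquad\mathcal H=1_+(\bar\phi/\phi)(D)1_- .
\]
The kernel of $\mathcal H$ is $\check f(x-y+2a)$ for $x>0>y$, where $f=\bar\psi_\epsilon/\psi_\epsilon$. For any $f\in\Sy^\mu_{1/2}$ and large $k$ we have $|x^k\check f(x)|\le\|f^{(k)}\|_{L_1}$. So this kernel defines a continuous linear map from $\Sy^\mu_{1/2}$ to the Hilbert--Schmidt operators. In particular $\mathcal H$ is compact.

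If $\mathcal Bv=0$, then $\bar\phi(D)1_-v=-\phi(D)1_+v$. The two sides are supported in $(-\infty,-a]$ and $[a,\infty)$, so $v=0$. Hence $\mathcal B^*\mathcal B$ is invertible for every $\epsilon\in[0,1]$. Since $G_{\epsilon,a}f$ is the orthogonal projection of $|\psi_\epsilon|^{-2}(D)f$ onto $\ker\mathcal B^*$,
\begin{equation}\label{green}
G_{\epsilon,a}=|\phi|^{-2}(D)-\mathcal B\,(1+\mathcal H+\mathcal H^*)^{-1}\big(1_-\bar\phi^{-1}(D)+1_+\phi^{-1}(D)\big).
\end{equation}
Regard the three factors of the second term as operators $L_2\to H^{-s}$, $L_2\to L_2$ and $H^s\to L_2$. For large $s$, Lemma~\ref{lem:factor} shows that all operators in \eqref{green} are expandable. Their leading parts are obtained by replacing $\phi$ with the Taylor series in $t$ of $\psi_0e^{-i(a-t)\xi}$. This is the function $\phi$ for the parameters $(0,a-t)$.

For those parameters the operators in \eqref{green} are $C^{n+1}$ in $t$, and they may be differentiated through their symbols. For the multipliers this holds when $s$ is large. For $\mathcal H$ it holds because $\check f$ and its derivatives are smooth and rapidly decreasing away from $0$. The lemma follows.
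\end{proof}

The last step of the proof will use the moments of the arcsine distribution,
\[
d\omega_{a,b}=\frac{dx}{\pi\sqrt{(x-a)(b-x)}},\qquad P_k(a,b)=\int_a^bx^k\,d\omega_{a,b}.
\]
Their generating function is $\sum_kP_kz^k=((1-az)(1-bz))^{-1/2}$. Thus $P_k$ is a symmetric homogeneous polynomial of degree $k$, and $P_k(1,0)>0$.

\begin{lemma}\label{lem:legendre}
If $\sum_{j+k=n}d_{jk}P_j(a,b)P_k(a,b)=0$ identically, where $n\ge0$, then $d_{jk}+d_{kj}=0$ for all $j,k$.
\end{lemma}

\begin{proof}
For $ab=1$ and $a+b=2x$, $P_k(a,b)$ is the Legendre polynomial $L_k(x)$. Let $k\le n/2$. On $[-1,1]$ the product $L_kL_{n-k}$ is orthogonal to all polynomials of degree less than $n-2k$, and it is not orthogonal to $x^{n-2k}$. Hence these products are linearly independent.
\end{proof}

\section{Approximation Theorem and Uniqueness of the Conductivity}\label{sec:proof}

The first step identifies the leading logarithms to all orders. Logarithms are absorbed into a shifted length in a similar way in the physics literature on Wiener--Hopf equations; see \cite{BBHV}.

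\begin{theorem}[Approximation Theorem]\label{thm:approx}
Let $\sigma\in\Sigma$, $m\ge2$ and $\kappa\in(0,\infty)^m$. For every $n\ge1$,
\[
R_\sigma(\epsilon\kappa)=\sum_{j+k\le n}\epsilon^j\Big(\frac\epsilon\pi\log\frac1\epsilon\Big)^kR_{jk}+O(\epsilon^{n+1/2})\qquad\text{as }\epsilon\downarrow0,
\]
where
\[
R_{0k}=\frac1{k!}\frac{d^k}{dt^k}\Big|_{t=0}W_\sigma\big(E(r(t))\big).
\]
\end{theorem}

\begin{proof}
Choose $\chi_l\in C_c^\infty(\R)$ equal to $1$ near $[-r_l^0,r_l^0]$, such that the sets $p_l+\operatorname{supp}\chi_l$ are disjoint arcs of $\TT$. The kernels
\[
\mathcal M_{lk}(x,y)=\chi_l(x)\chi_k(y)\big[\mathcal N_\sigma(p_l+x,p_k+y)-\delta_{lk}\check\alpha(x-y)\big]
\]
are smooth and compactly supported. They define a compact operator $\mathcal M:(H^{-s})^m\to(H^s)^m$. Let $\chi V=(V_l\chi_l)_l$. The transpose $\chi'$ gives the charges of a current.

Let $G$ be the diagonal operator with entries $G_{\epsilon\kappa_l,r_l^0}$. The first equation in \eqref{bie} is equivalent to $g=G(\chi V-\mathcal Mg)$. At $\epsilon=0$, a solution of $(1+G\mathcal M)g=0$ lies in $H^{-1/2}$, is supported on the electrodes, and satisfies $N_\sigma g=0$ there. It vanishes by Lemma~\ref{lem:kernel}. So $1+G\mathcal M$ is invertible at $\epsilon=0$, and hence for small $\epsilon$. We obtain
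\begin{equation}\label{capac}
M\cdot R_\sigma(\epsilon\kappa)I=M\cdot\big[\chi'(1+G\mathcal M)^{-1}G\chi\big]^{-1}I\qquad(I,M\in\R^m_\diamond).
\end{equation}
The matrix in brackets is positive definite at $\epsilon=0$, again by Lemma~\ref{lem:kernel}. By Lemma~\ref{lem:interval}, \eqref{capac} is expandable. Its leading part is the same expression with the entries of $G$ replaced by $G_{0,r_l^0-\kappa_lt}$. For small $t$ that expression equals $M\cdot W_\sigma(E(r(t)))I$.
\end{proof}

For the second step we write shunt data as periods on a hyperelliptic curve. For $\sigma=1$ such representations are classical; see for instance \cite{BG}. Put $z=e^{iw}$. For $r\in\CC^m$ and $e=(l,\pm)$ put $w_e=p_l\pm r_l$ and $z_e=\exp(iw_e)$. When the $z_e$ are distinct, let $\mathcal X_r$ be the compact Riemann surface of
\[
y^2=\prod_e(z-z_e),
\]
which has genus $m-1$.

Let $r$ be real and regular, and number the arcs of $E(r)$ cyclically. The preimages of the arcs and of the gaps are cycles on $\mathcal X_r$, which we orient by running counterclockwise along the boundary of one sheet over the unit disc. These cycles span the homology, and consecutive ones meet once. We give a cohomology class the coordinates $(I,U)\in\CC^m_\diamond\oplus\CC^m_\diamond$ if its periods over them are $2iI_l$ and $2(U_{l+1}-U_l)$. The intersection form is then a nonzero multiple of $I\cdot U'-I'\cdot U$.

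\begin{lemma}\label{lem:bundle}
Let $\sigma\in\Sigma$, and let the $\kappa_l>0$ be distinct. For small $\eta>0$ there is a closed discrete subset of the strip $\Pi=\{|\im t|<\eta\}$ whose complement $\Pi^*$ has the following properties. It contains every real $t$ for which $r(t)$ is regular. Over $\Pi^*$ there is a holomorphic vector bundle of rank $m-1$ with a holomorphic linear map to the flat bundle $H^1(\mathcal X_{r(t)},\CC)$. For real $t\in\Pi^*$, the image of this map is the graph of $W_\sigma(E(r(t)))$.
\end{lemma}

\begin{proof}
Choose $\rho>0$ such that $K_\sigma$ is holomorphic when both variables have imaginary parts less than $3\rho$ in modulus. For $|\im r_l|<\rho/2$ define, with principal square roots,
\[
Y(z)=\begin{cases}z^m\prod_e(1-z_e/z)^{1/2},&|z|>e^{\rho/2},\\[2pt]
\prod_l(-e^{ip_l})\prod_e(1-z/z_e)^{1/2},&|z|<e^{-\rho/2}.\end{cases}
\]
Then $Y^2=\prod_e(z-z_e)$, and $Y$ is holomorphic in $r$. For real regular $r$, the factor with index $l$ extends holomorphically off $A_l(r)$ and changes sign across $A_l(r)$. Hence $Y$ extends holomorphically off $E(r)$ and changes sign across $E(r)$.

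Let $\mathcal A$ be the Banach space of bounded holomorphic functions on the annulus $|\log|z||<2\rho$. Let $f$ be bounded and holomorphic on the two collars $\rho\le|\log|z||<2\rho$. By Cauchy's formula it splits uniquely as $f^{\rm in}+f^{\rm out}$. Here $f^{\rm in}\in\mathcal A$, while $f^{\rm out}$ is holomorphic on $\{|z|<e^{-\rho}\}\cup\{|z|>e^\rho\}$ and vanishes at $\infty$. Write $\oint=\int_{i\rho}^{2\pi+i\rho}-\int_{-i\rho}^{2\pi-i\rho}$. For $h\in\mathcal A$ put $\Phi=h/Y$ and
\[
\mathcal F_rh=\Big(\Phi^{\rm in}-\frac1{2i}\oint\partial_wK_\sigma(w,v)\Phi(v)\,dv,\ \ \Phi^{\rm out}\big|_{z=0}\Big)\in\mathcal A\oplus\CC .
\]
This operator is holomorphic in $r$. The map $h\mapsto(Yh)^{\rm in}$ is a right inverse of $h\mapsto(h/Y)^{\rm in}$, and it is a left inverse modulo polynomials of degree less than $m$. The integral term is compact, since its values extend to a larger annulus. So $\mathcal F_r$ is Fredholm.

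Let $r$ be real and regular. We claim that $\ker\mathcal F_r$ is isomorphic to the complex span of the currents $g^I$ on $E(r)$. Given such a current $g$, put
\begin{equation}\label{field}
\Phi(w)=-\frac1{2\pi}\int\cot\frac{w-x}2\,g(x)\,dx+\int\partial_wK_\sigma(w,x)\,g(x)\,dx .
\end{equation}
Its boundary values from $\pm\im w>0$ are $(N_\sigma g)'\pm ig$, which equal $\pm ig$ on $E(r)$. By Lemma~\ref{lem:shunt}(b), $\Phi$ has at most inverse square root singularities at the ends. Hence $h=Y\Phi\in\mathcal A$. Since $\int g=0$, the first term of \eqref{field} vanishes at $z=0$ and $z=\infty$, and it equals $\Phi^{\rm out}$. Collapsing the contour gives $\frac1{2i}\oint f\Phi\,dv=\int fg$ for $f\in\mathcal A$. Thus $\mathcal F_rh=0$.

Conversely, let $\mathcal F_rh=0$, and let $\pm ig$ be the boundary values of $\Phi=h/Y$ on $E(r)$. Then $g\in L_{3/2}\subset H^{-1/2}$, and $2i\int g=\oint\Phi\,dv=2\pi\Phi^{\rm out}|_{z=0}=0$. Subtracting the first term of \eqref{field} from $\Phi$ removes the jump, so that term is $\Phi^{\rm out}$. The equation $\mathcal F_rh=0$ now gives \eqref{field}. Hence $(N_\sigma g)'=0$ inside $E(r)$, and the claim follows. In particular $\dim\ker\mathcal F_r=m-1$.

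Take $\eta\max_l\kappa_l<\rho/2$. Locally, the kernel of a holomorphic Fredholm family is the kernel of a holomorphic matrix function. Therefore the spaces $\ker\mathcal F_{r(t)}$ have their minimal dimension outside a closed discrete subset of $\Pi$, and they form a holomorphic bundle there. By the claim this dimension is $m-1$. We also remove the times at which two of the $z_e$ coincide. These are real and discrete, because the velocities $\mp\kappa_l$ are distinct. This defines $\Pi^*$.

For $h\in\ker\mathcal F_r$, the form $h\,dw/y$ is holomorphic on the part of $\mathcal X_r$ over the annulus. The complement of this part consists of four discs. The periods around them vanish, because $\Phi^{\rm in}$ is the $w$-derivative of a periodic function and $\Phi^{\rm out}$ vanishes at $0$ and $\infty$. So the form defines a class in $H^1(\mathcal X_r,\CC)$, which depends holomorphically on $(r,h)$. For real regular $r$, the boundary values of \eqref{field} show that its coordinates are the charges and the voltages of $g$.
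\end{proof}

The monodromy of the family of all hyperelliptic curves is known to be large \cite{AC}. We need this along the single line $r(t)$. The Lie algebra argument below is of the kind used in \cite[\S4.4]{De}.

\begin{lemma}\label{lem:monodromy}
Let $m\ge3$, and let the $\kappa_l>0$ be rationally independent. Then the monodromy group of $H^1(\mathcal X_{r(t)},\CC)$ over $\Pi^*$ is Zariski dense in the symplectic group.
\end{lemma}

\begin{proof}
Removed points at which the $z_e$ are distinct do not affect the group. We identify homology with cohomology by the intersection form, and take the base point $t_*=i\eta/2$.

In this proof, number the electrodes so that $\kappa_1<\dots<\kappa_m$. The point $w_e$, $e=(l,\pm)$, has velocity $v_e=\mp\kappa_l$. The pairs of points with consecutive velocities are
\[
\pi_0=\{(1,+),(1,-)\},\qquad\pi_{\pm j}=\{(j,\pm),(j+1,\pm)\},\quad1\le j<m .
\]
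Any pair $\{e,f\}$ collides on the cylinder $\CC/2\pi\mathbb Z$ along an arithmetic progression of real times, with step $2\pi/|v_e-v_f|$. By rational independence, two different pairs have commensurable steps only if they differ by reversing both signs. Progressions with incommensurable steps share at most one term. So we can choose a collision time $t_j$ of $\pi_j$ at which no other pair collides, except possibly $\pi_{-j}$. For $j\ge1$, the pairs $\pi_j$ and $\pi_{-j}$ collide simultaneously exactly when $p_{j+1}=p_j+\pi$ in $\TT$. In that case we call $j$ \emph{double} and take $t_{-j}=t_j$.

Join $t_*$ to $t_j$ by a horizontal segment followed by a vertical one. Along the vertical segment, the two points of $\pi_j$ have equal real parts modulo $2\pi$. The segment joining them contains no other $w_e$, since $\im w_e=v_e\im t$, and it shrinks to a point at $t_j$. Along the horizontal segment, all the $w_e$ move by a shear of the cylinder which preserves heights. At $t_*$ we thus obtain an arc which joins the points of $\pi_j$ and lies between their heights.

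These $2m-1$ arcs form a simple path through all $2m$ branch points. Their preimages $\delta_j$, $|j|<m$, therefore span the homology. They satisfy $\delta_j\cdot\delta_{j+1}=\pm1$, and $\delta_j\cdot\delta_k=0$ for $|j-k|\ge2$.

By the Picard--Lefschetz formula, the loop around $t_j$ acts as $v\mapsto v\pm2(v\cdot\delta_j)\delta_j$. For a double index it acts as the product of the two commuting maps for $\delta_j$ and $\delta_{-j}$. Identify the symplectic Lie algebra with quadratic polynomials in homology classes, under the Poisson bracket. The Lie algebra $\mathfrak g$ of the Zariski closure contains the logarithms of these unipotent maps. So it contains $\delta_j^2$ if $|j|$ is not double, and $X_j=\delta_j^2\pm\delta_{-j}^2$ if $j$ is double.

Let $j$ be double. Since $m\ge3$, it has a neighbor $k=j\pm1$ with $1\le k<m$. This neighbor is not double, because the midpoints are distinct. Then $[X_j,[X_j,\delta_k^2]]$ is a nonzero multiple of $\delta_j^2$. Hence $\mathfrak g$ contains $\delta_j^2$ for all $|j|<m$. Next, $[\delta_j\delta_k,\delta_{k+1}^2]$ is a nonzero multiple of $\delta_j\delta_{k+1}$ for $k\ge j$. By induction $\mathfrak g$ contains all products $\delta_j\delta_k$, and these span the symplectic Lie algebra.
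\end{proof}

\begin{lemma}[Continuation]\label{lem:continuation}
Let $m$, $\kappa$, $I$ and $M$ be as in Theorem~\ref{thm:main}, and let $\sigma,\tilde\sigma\in\Sigma$. Suppose that
\begin{equation}\label{scalar}
M\cdot W_\sigma(E(r(t)))I=M\cdot W_{\tilde\sigma}(E(r(t)))I
\end{equation}
for all small real $t$. Then $W_\sigma(E(r))=W_{\tilde\sigma}(E(r))$ for every regular $r\in\R^m$.
\end{lemma}

\begin{proof}
Take one set $\Pi^*$ for both conductivities; it is connected. Let $\Omega$ and $\tilde\Omega$ be the exterior products of the images of local frames of the two bundles. Near $t=0$, Cramer's rule writes the left side of \eqref{scalar} as $\ell_1(\Omega)/\ell_0(\Omega)$. Here $\ell_0$ and $\ell_1$ are constant linear functionals on $\bigwedge^{m-1}(\CC^m_\diamond\oplus\CC^m_\diamond)$. So \eqref{scalar} is the case $\gamma=1$ of
\begin{equation}\label{plucker}
\ell_1(\gamma\Omega)\,\ell_0(\gamma\tilde\Omega)=\ell_0(\gamma\Omega)\,\ell_1(\gamma\tilde\Omega).
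\end{equation}
This equation does not depend on the choice of frames. Continue it along a loop in $\Pi^*$. The two bundles are single-valued, while the period coordinates are transformed by the monodromy. Thus \eqref{plucker} holds near $t=0$ for every $\gamma$ in the monodromy group. It is polynomial in $\gamma$, so by Lemma~\ref{lem:monodromy} it holds for every symplectic $\gamma$.

Let $\Delta=W_\sigma(E(r(t)))-W_{\tilde\sigma}(E(r(t)))$ for small real $t$. For $J\in GL(\CC^m_\diamond)$ take $\gamma(I',U')=(J^{-1}I',J^TU')$. This maps the graph of $W$ to the graph of $J^TWJ$. Hence $JM\cdot\Delta JI=0$ for all invertible $J$, and by continuity for all $J$. Given $V\ne0$, choose $J$ of rank one such that $JI$ and $JM$ are nonzero multiples of $V$. Then $V\cdot\Delta V=0$. Since $\Delta$ is symmetric, $\Delta=0$.

For small real $t$, the images of the two bundles therefore span a space of dimension at most $m-1$. This condition is the vanishing of holomorphic minors, and it is independent of frames and coordinates. So it holds throughout $\Pi^*$. By Lemma~\ref{lem:bundle}, the two shunt operators agree at every regular $r(t)$ with $t$ real. By Kronecker's theorem the line $r(t)$ is dense modulo $2\pi\mathbb Z^m$. The regular vectors form an open set, so Lemma~\ref{lem:shunt}(a) finishes the proof.
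\end{proof}

In the third step the midpoints $p_l$ are still fixed, so small electrodes cannot be placed at will. We make them collapse to a few special points and compare Taylor series there.

\begin{lemma}[Collapse]\label{lem:collapse}
Let $m\ge3$ and $\sigma,\tilde\sigma\in\Sigma$. If $W_\sigma(E(r))=W_{\tilde\sigma}(E(r))$ for every regular $r$, then $\sigma$ and $\tilde\sigma$ have the same Dirichlet-to-Neumann map.
\end{lemma}

\begin{proof}
Let $r_m\to0$. By Lemma~\ref{lem:shunt}(d) and (a), the hypothesis passes to the midpoints $p_1,\dots,p_{m-1}$. We may therefore assume that $m=3$. For an analytic function $k$ on $\TT$, to be chosen, put
\[
B(x,y)=(K_\sigma-K_{\tilde\sigma})(x,y)-k(x)-k(y).
\]
The terms with $k$ do not contribute to the form on currents of mean zero. So it suffices to prove that $B\equiv0$.

Suppose that $B\not\equiv0$. We will choose $r$ so that $E(r)=\bigcup_i(q_i+\lambda F_i)$, with $q_i$ fixed and $\lambda$ small. Let $n$ be the least order of vanishing of $B$ at the points $(q_i,q_j)$. It is finite, since $B$ is analytic. Let $B_{ij}$ be the homogeneous Taylor polynomial of degree $n$ at $(q_i,q_j)$. At least one $B_{ij}$ is nonzero, and $B_{ji}(x,y)=B_{ij}(y,x)$. Divide \eqref{aless} by $\lambda^n$ and let $\lambda\to0$. The limits in Lemma~\ref{lem:shunt}(c) do not depend on the conductivity. For any two such limits $(\gamma_i)$ and $(\gamma_i')$ we obtain
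\begin{equation}\label{limit}
\sum_{i,j}\iint B_{ij}(x,y)\,d\gamma_i(x)\,d\gamma'_j(y)=0 .
\end{equation}
We show that \eqref{limit} forces all $B_{ij}$ to vanish, which is a contradiction.

\emph{Case 1: no two midpoints differ by $\pi$.} Take every other one of the six points $p_l$, $p_l+\pi$ in cyclic order. This gives $p_l'\in\{p_l,p_l+\pi\}$ which cut $\TT$ into three arcs shorter than $\pi$. There are two such choices, and they differ in all three points. We take the one for which $p_l'\ne p_l$ for an odd number of indices, and we number the $p_l'$ cyclically.

The three arc lengths satisfy the strict triangle inequalities. So there are $r_l'>0$ such that the arcs centered at $p_l'$ with half-lengths $r_l'$ tile $\TT$. Put $q_l=p_l'+r_l'$. Decrease the half-lengths to $r_l'-\lambda s_l$, with arbitrary $s_l>0$. For a suitable $r$, the resulting arc is $A_l(r)$ if $p_l'=p_l$, and is the closure of its complement otherwise. The number of complements is odd. Hence, with indices modulo $3$,
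\[
E(r)=\bigcup_{l=1}^3\big(q_l+\lambda[-s_l,s_{l+1}]\big).
\]
The limits are $\gamma_l=I_l\omega_l$, where $\omega_l=\omega_{-s_l,s_{l+1}}$. Choose $k$ so that $B(x,x)=0$. With the charges $(1,-1,0)$, \eqref{limit} becomes
\begin{equation}\label{case1}
2\iint B_{12}\,d\omega_1d\omega_2=\iint B_{11}\,d\omega_1d\omega_1+\iint B_{22}\,d\omega_2d\omega_2 .
\end{equation}
If $n=0$, then $B_{11}=B_{22}=0$ and so $B_{12}=0$.

Let $n\ge1$, and write $B_{12}=\sum_jd_jx^jy^{n-j}$. Equation \eqref{case1} is a polynomial identity in $s_1,s_2,s_3$. Its left side is $2\sum_jd_jP_j(-s_1,s_2)P_{n-j}(-s_2,s_3)$. Its right side has no monomial containing both $s_1$ and $s_3$. Setting $s_2=0$ gives $d_j=0$ for $0<j<n$. It follows from \eqref{case1} that
\[
\iint\big[B_{11}(x,y)-d_n(x^n+y^n)\big]\,d\omega_{a,b}(x)\,d\omega_{a,b}(y),\qquad(a,b)=(-s_1,s_2),
\]
does not depend on $a$. It is a symmetric homogeneous polynomial of degree $n\ge1$ in $(a,b)$, so it vanishes. The integrand is symmetric, so Lemma~\ref{lem:legendre} gives $B_{11}=d_n(x^n+y^n)$. Since $B_{11}(x,x)=0$, we get $d_n=0$ and $B_{11}=0$. In the same way $d_0=0$ and $B_{22}=0$. Cyclic permutation shows that all $B_{ij}$ vanish.

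\emph{Case 2: two midpoints differ by $\pi$.} After renumbering and choosing the origin and the orientation, we have $p_1=0$, $p_3=\pi$ and $p_2=q-\pi$ with $0<q<\pi$. For $0<s<a<b$ take $r=(q+\lambda a,\ \pi-\lambda s,\ \pi-q-\lambda b)$. Then
\[
E(r)=\big(q+\lambda([-s,s]\cup[a,b])\big)\cup\big(-q-\lambda[a,b]\big).
\]
Here $q_1=q$ and $q_2=-q$, and we use the reversed local coordinate at $q_2$. Choose $k$ so that $B(q,y)=0$ for all $y$. Then $xy$ divides $B_{11}$, and $B_{12}=\sum_{j=1}^nd_jx^jy^{n-j}$.

For $i=0,1$, the function $w^i/\sqrt{(w^2-s^2)(w-a)(w-b)}$ has opposite imaginary boundary values on $[-s,s]\cup[a,b]$. It is therefore the Cauchy transform of a real density $\mu_i$ whose logarithmic potential is constant on both intervals. Expansion at infinity gives
\[
\int x^jd\mu_0=\Theta_{j-1},\qquad\int x^jd\mu_1=\Theta_j,\qquad\sum_j\Theta_jz^j=(1-s^2z^2)^{-1/2}\sum_jP_jz^j .
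\]
Here $P_j=P_j(a,b)$, and terms with negative index are zero. Thus $\Theta_j=P_j+\frac12s^2P_{j-2}+O(s^4)$. The pairs $\gamma^0=(\mu_0,0)$ and $\gamma^1=(\mu_1,-\omega_{a,b})$ have total charge zero, so they are limits of the kind used in \eqref{limit}. The resulting identities are polynomial in $(s,a,b)$.

Pair $\gamma^0$ with itself and set $s=0$. Lemma~\ref{lem:legendre}, applied to $B_{11}/(xy)$, gives $B_{11}=0$. Next, pair $\gamma^0$ with $\gamma^1$ and set $s=0$. Then pair $\gamma^1$ with itself and take the coefficient of $s^2$. This gives
\[
\sum_{j=1}^nd_jP_{j-1}P_{n-j}=0,\qquad\sum_{j=2}^nd_jP_{j-2}P_{n-j}=0 .
\]
By Lemma~\ref{lem:legendre}, $d_j=-d_{n+1-j}$ for $1\le j\le n$, and $d_j=-d_{n+2-j}$ for $2\le j\le n$. Hence $d_1=\dots=d_n=-d_1$, and $B_{12}=0$. The pairing of $\gamma^1$ with itself now reads $\iint B_{22}\,d\omega_{a,b}\,d\omega_{a,b}=0$. So $B_{22}=0$ by the same lemma.
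\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The spectra are holomorphic in the slit plane. Under either assumption on $\Lambda$ they therefore agree on a positive sequence tending to $0$. By Theorem~\ref{thm:approx}, the two sides of \eqref{scalar} have the same Taylor series at $t=0$. They are analytic by Lemma~\ref{lem:shunt}(a), so \eqref{scalar} holds for small $t$. By Lemmas~\ref{lem:continuation} and~\ref{lem:collapse}, the Dirichlet-to-Neumann maps of $\sigma$ and $\tilde\sigma$ coincide.

The theorem of Astala and P\"aiv\"arinta \cite[Theorem~1]{AP} states that, in a bounded simply connected planar domain, this map determines a measurable conductivity bounded away from zero and infinity. Hence $\sigma=\tilde\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The weak form of \eqref{pde}--\eqref{flux} is coercive and depends analytically on $(\sigma,\epsilon)$. So $R_\sigma(\epsilon\kappa)$ is real-analytic in uniformly positive $\sigma\in L_\infty(Q)$ and $\epsilon>0$.

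(a) The functional $\mathcal J_q$ vanishes at $(\sigma^\dagger,U^{*1},\dots,U^{*q})$. The optimal conductivities therefore form the set
\[
\mathscr F_q=\{\sigma\in\mathscr F:\ R_\sigma(\epsilon_k\kappa)I=U^{*k}\ \text{for }k\le q\}.
\]
These sets are compact and decreasing. The $\epsilon_k$ accumulate in $[0,\infty)$, so $\bigcap_q\mathscr F_q=\{\sigma^\dagger\}$ by Theorem~\ref{thm:main}. Hence their diameters tend to zero.

(b) We use Sontag's theorem \cite{So} in the form given in \cite[Theorem~2.6]{APSS}. Let $f(\theta,\epsilon)$ be real-analytic for $\theta$ in an open subset of $\R^d$ and $\epsilon>0$, and suppose that distinct $\theta$ give distinct functions $f(\theta,\cdot)$. Then, for almost every choice of $2d+1$ values of $\epsilon$, the values of $f$ there determine $\theta$. For the spectrum \eqref{spectrum} on $\Sigma\cap(1+\mathscr V)$, the separation hypothesis is Theorem~\ref{thm:main}.
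\end{proof}

\section{Conclusions}\label{sec:concl}

At fixed contact impedances, finitely many electrodes supply finitely many numbers. When the contact impedances vary along one ray with rationally independent components, three electrodes, one current pattern and one voltage difference determine the whole Dirichlet-to-Neumann map. This holds in planar domains bounded by an analytic Jordan curve, for conductivities that equal $1$ near the boundary and do not depend on the parameter. In this setting the conductivity is unique, and for exact data the optimal controls in a compact class converge to it.

The proof uses infinitely many asymptotic coefficients and analytic continuation. It gives no stability estimate and no numerical method. It also leaves open three-dimensional domains, boundaries that are only smooth, and two electrodes in a position without symmetry.

\end{document}
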